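# Storage-Limited Efficient Estimation for the Partially Linear Additive Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling saves storage in large-scale survival analysis by giving up accuracy. We determine, at the level of exponents of the sample size $n$, how much of this loss is necessary in the partially linear additive Cox model. We consider independent records with bounded covariates, the usual positivity conditions, and any fixed number of additive components of $d$ variables each. The components, and the joint density of the covariates and the censoring time, are assumed Hölder smooth of order $s>d/4$ in the nonparametric covariates. The baseline hazard need only be bounded.

If $s>d/2$, one pass and polylogarithmically many bits give a semiparametrically efficient estimator of the regression coefficients. Such a memory cannot hold the additive components to any polynomial accuracy. More generally, if the product of passes and bits is limited to $n^{\mu+o(1)}$, the minimax rate exponent is $\min\{1/2,\ s(2+\mu)/(d+2s)\}$, whatever the number of components. Efficiency is attainable when the second entry exceeds $1/2$. The estimator corrects a decorrelated score by means of small local subsamples that are drawn recursively and then discarded.

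## 1 Introduction

Survival databases are often much larger than the working memory available to analyze them. A common response is to keep $r$ of the $n$ records and fit the model to those. The estimation error then has order $r^{-1/2}$ instead of $n^{-1/2}$. This raises a basic question: is the loss forced by limited storage, or only by the way the storage is used?

Optimal subsampling probabilities were derived by Wang et al. (2018) for logistic regression and by Zhang et al. (2024) for the Cox (1972) model. Han et al. (2026) treated the partially linear additive Cox (PLA-Cox) model, for which Huang (1999) had established efficient full-data estimation. Their method stores a spline fit of the additive components, obtained from a pilot sample, and solves a decorrelated score equation on a Poisson subsample. In these methods the choice of probabilities improves the constant in front of $r^{-1/2}$.

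Other work examines every record but retains little. For linear covariate effects, Iashchinskaia and Gladin (2026) attain the full-data limit law with slightly more than $n^{1/4}$ auxiliary variables, given random access to the risk sets. Tarkhan and Simon (2020) and Zeng et al. (2024) use partial likelihoods of small groups. Nonparametric effects create a further obstacle, because estimating a smooth function at a polynomial rate takes polynomial memory; see Quan and Lin (2024). Trade-offs between sample size and memory were obtained for frequency moments by Crouch et al. (2016) and for distribution testing by Diakonikolas et al. (2019). For a quadratic functional, Butucea et al. (2023) found a smoothness threshold of $1/2$ under interactive local privacy.

In this article we find the optimal trade-off exponent for the PLA-Cox model, under the boundedness, positivity and smoothness conditions (C1)–(C4) below. The results differ from earlier work in three respects. First, for univariate components of smoothness $s>1/2$, we attain the full-data efficiency bound in one pass with $(\log n)^{O(1)}$ bits. By comparison, storing the components to the accuracy $n^{-1/4}$ usually required by a decorrelated score takes order $n^{1/(4s)}$ bits or more. Second, the nuisance functions here solve coupled nonlinear integral equations, so they cannot be estimated by local averaging. We show that the coupling, and a nonsmooth baseline hazard, cost nothing in the exponent. Third, we prove a matching lower bound for all procedures, including those that read the data many times.

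Several ingredients are borrowed. Besides decorrelated scores and group partial likelihoods, we use second-order bias correction (Bickel and Ritov, 1988; Robins et al., 2008), multilevel Monte Carlo (Giles, 2008), random truncation of series (see Rhee and Glynn, 2015), and the von Neumann–Ulam idea of sampling one coordinate of the solution of a large system (Forsythe and Leibler, 1950). The lower bound combines priors of the type used by Robins et al. (2009) with a communication inequality of Hadar et al. (2019).

Section 2 introduces the multilevel decorrelated score and states the results. Section 3 describes the two-step algorithm, and Section 4 gives concluding remarks. The proofs are in the Supplementary Material that follows.

## 2 Multilevel Decorrelated Score Estimation

Let $T$ be the failure time and $U\le1$ the censoring time. The covariates are $V=(X,Z)$, with $X\in\mathbb R^p$ and $Z=(Z_1,\ldots,Z_q)$, $Z_j\in[0,1]^d$. We assume that $T$ and $U$ are independent given $V$, and that

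$$\lambda(t\mid V)=\lambda_0(t)\exp\Big\{\beta_0'X+\sum_{j=1}^qg_j(Z_j)\Big\},\qquad \int g_j=0. \tag{1}$$

The model of Han et al. (2026) has $d=1$. We observe independent copies $O_1,\ldots,O_n$ of $O=(V,Y,\Delta)$, where $Y=\min(T,U)$ and $\Delta=I(T\le U)$. Write $\Lambda_0$ for the cumulative baseline hazard and $M(t)$ for the usual counting process martingale.

An *$R$-pass, $B$-bit procedure* reads the records in order $R$ times and keeps only a $B$-bit state between records. The next state may be any measurable function of the present state, the present record, the step number, and a random seed independent of the data. The output is a function of the final state and the seed.

We regard $h=(b,h_1,\ldots,h_q)$, with $b\in\mathbb R^p$, as one function on

$$\mathcal W=\{1,\ldots,p\}\sqcup\big(\{1,\ldots,q\}\times[0,1]^d\big).$$

Counting measure and Lebesgue measure give $\mathcal W$ total mass $p+q$ and define $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. The symbol $\|\cdot\|$ denotes the supremum norm or the associated operator norm. Put

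$$h[V]=b'X+\sum_jh_j(Z_j),\qquad Gh=\Big(0,\int h_1,\ldots,\int h_q\Big),\qquad \theta_*=(\beta_0,g_1,\ldots,g_q).$$

Let $\ell=\lceil\log n\rceil$. A group of $\ell$ records has log partial likelihood

$$\mathrm{pl}(\eta)=\sum_{i=1}^{\ell}\Delta_i\Big\{\eta_i-\log\sum_{l:\,Y_l\ge Y_i}e^{\eta_l}\Big\}.$$

Denote its first and second partial derivatives by $r_i$ and $r_{il}$. We write $r_i(\theta)$ and $r_{il}(\theta)$ for their values at $\eta=(\theta[V_1],\ldots,\theta[V_\ell])$. The concave criterion $\ell^{-1}E\,\mathrm{pl}-\langle\theta,G\theta\rangle/2$ has gradient $S$ and symmetric negative Hessian $H$, given by

$$\begin{aligned}\langle h,S(\theta)\rangle&=E\{h[V_1]r_1(\theta)\}-\langle h,G\theta\rangle,\\ \langle h,H(\theta)a\rangle&=-E\Big\{h[V_1]\sum_lr_{1l}(\theta)a[V_l]\Big\}+\langle h,Ga\rangle .\end{aligned}$$

Let $e$ be the indicator of one point of $\{1,\ldots,p\}$, so that $\langle e,\theta_*\rangle$ is a coordinate of $\beta_0$. Put $H_*=H(\theta_*)$ and $a_*=H_*^{-1}e$. A one-step estimator based on the decorrelated score estimates

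$$F(\theta,a)=\langle e,\theta\rangle+\langle a,S(\theta)\rangle,$$

where $(\theta,a)$ approximates $(\theta_*,a_*)$. If this pair is coarse enough to be stored, the bias of $F(\theta,a)$ can far exceed $n^{-1/2}$. We remove the bias one resolution at a time.

At level $J$, divide $[0,1]^d$ into $k_J=2^{Jd}$ dyadic cubes and put $\varepsilon_J=2^{-Js}$. Let $\Theta_J$ consist of those $h$ whose components $h_j$ are polynomials of degree less than $s$ on each cube. Let $\Pi_J$ be the orthogonal projection on $\Theta_J$. For any pairs $(\theta_J,a_J)\in\Theta_J^2$, set $\bar H_J=\int_0^1H\{(1-u)\theta_{J-1}+u\theta_J\}\,du$. Since $S(\theta_J)-S(\theta_{J-1})=-\bar H_J(\theta_J-\theta_{J-1})$,

$$\begin{aligned}F(\theta_J,a_J)-F(\theta_{J-1},a_{J-1})={}&\big\langle a_J-a_{J-1},\ \Pi_JS(\theta_{J-1})\big\rangle\\&+\big\langle\theta_J-\theta_{J-1},\ \Pi_J(e-\bar H_Ja_J)\big\rangle .\end{aligned}\tag{2}$$

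If the pairs are accurate to order $\varepsilon_J$, all four factors in (2) have that order. Each inner product can be estimated by evaluating its factors at a random point, so none of these functions has to be stored.

Let $\|\cdot\|_{(s)}$ be the Hölder norm of order $s$, based on derivatives of order less than $s$. For fixed $p,q,d,s,L$, let $\mathcal P$ be the set of distributions satisfying (1) and the following conditions.

- **(C1)** $\lambda_0\le L$ on $[0,1]$, $P(\Delta=1\mid V)\ge1/L$ and $P(Y=1\mid V)\ge1/L$.
- **(C2)** $|X|\le L$ and $|\beta_0|\le L$. The density of $Z$ and the eigenvalues of $E\,\mathrm{Var}(X\mid Z)$ are at least $1/L$.
- **(C3)** $\|g_j\|_{(s)}\le L$. For some probability measure $\nu$, the vector $(Z,X,U)$ has a density $f(z,x,u)$ with respect to $dz\,\nu(dx,du)$, and $\|f(\cdot,x,u)\|_{(s)}\le L$ for all $(x,u)$.
- **(C4)** $s>d/4$.

Conditions (C1) and (C2) are the usual boundedness and identifiability requirements. The measure $\nu$ in (C3) is unknown and arbitrary. Thus $X$ may be discrete, censoring may have atoms and depend on the covariates, and no smoothness in time is assumed. Condition (C4) is the classical threshold for efficient estimation of quadratic functionals.

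Let $(\zeta_0,\ldots,\zeta_q)$ minimize $E\,\Delta|X-\zeta_0(Y)-\sum_j\zeta_j(Z_j)|^2$. The efficient score is $\int\{X-\zeta_0(t)-\sum_j\zeta_j(Z_j)\}\,dM(t)$ (Huang, 1999). Let $\mathcal I$ be its covariance matrix, and let $\psi$ be this score multiplied by $\mathcal I^{-1}$.

**Theorem 1.** *Assume (C1)–(C4). Fix $\mu\in[0,1]$ and put*

$$\kappa=\frac{s(2+\mu)}{d+2s}.$$

*In each case below there is a constant $C$ such that, for every $R=R_n\ge1$, the estimator is computed by an $R$-pass procedure with at most $\lceil n^\mu/R\rceil(\log n)^C$ bits. The stochastic orders are uniform over $\mathcal P$.*

*(a) If $\kappa>1/2$, there is an estimator with*

$$\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(O_i)+o_P(1).$$

*Hence $\sqrt n(\hat\beta-\beta_0)\to\mathcal N(0,\mathcal I^{-1})$ in distribution. The procedure also returns a consistent estimator of $\mathcal I^{-1}$.*

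*(b) If $\kappa\le1/2$, then for each $\delta>0$ there is an estimator with $\hat\beta-\beta_0=O_P(n^{-\kappa+\delta})$. Here $C$ depends on $\delta$.*

When $s>d/2$, part (a) applies with $\mu=0$ and $R=1$. The next theorem shows that for rougher models the polynomial cost cannot be avoided.

**Theorem 2.** *Let $d/4<s<d/2$, and let $L$ be sufficiently large in terms of $p,q,d,s$. There is $c>0$ such that, for large $n$, every $R$-pass, $B$-bit procedure with $1\le RB\le n^{d/(2s)-1}$ satisfies*

$$\sup_{P\in\mathcal P}P\Big\{|\hat\beta-\beta_0|\ge c\big(n\sqrt{RB}\,\log^2n\big)^{-2s/(d+2s)}\Big\}\ge\frac14 .$$

*This remains true if all censoring occurs at time $1$.*

Together with the parametric lower bound, the theorems show that for large $L$ the minimax exponent under $RB\le n^{\mu+o(1)}$ is $\min(1/2,\kappa)$. In particular, the smallest storage exponent for one-pass efficiency, understood as an infimum, is $\max\{0,\,d/(2s)-1\}$. Neither exponent depends on $q$.

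**Remark 1.** A Hölder ball contains $2^{B+1}$ centered functions whose mutual $L_2$ distances are at least a constant times $B^{-s/d}$. Given its seed, a $B$-bit procedure has at most $2^B$ outputs. For large $L$ it therefore cannot estimate $g_1$ uniformly to better than order $B^{-s/d}$. With $\mu=0$, Theorem 1(a) thus gives efficiency although the memory only ever describes $g_1$ to logarithmic accuracy.

## 3 Two-Step Streaming Algorithm

We describe the estimator of $\langle e,\theta_*\rangle$; the $p$ coordinates are treated in parallel. The constants $A,C_0,C_1$ and the top level $J_*$ are specified in the proofs. Let $J_0$ be the least level with $k_{J_0}\ge\ell^A$, and put

$$s'=\min(s,1),\qquad t_J=\Big\lceil\frac{2sJ}{s'J_0}\Big\rceil,\qquad n_0=\big\lceil k_{J_0}^{10+2s/d}\big\rceil,\qquad m=\lceil n^\mu\rceil .$$

A *step function* is a function on $\mathcal W$ that is constant on each cube of level $J_0$.

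**Step 1: Pilot Estimation.** Store $n_0$ groups and maximize the empirical criterion over step functions. Call the maximizer $\theta^0$. In the empirical negative Hessian, the terms that involve the same covariate $Z_{ij}$ twice form a multiplication operator. Set its multiplier equal to one on $\{1,\ldots,p\}$, and write the remainder as an integral operator with a step kernel. This defines an operator $\hat H(\theta)$ on all bounded functions. Let $K=\hat H(\theta^0)^{-1}$.

For $J>J_0$, define $(\theta_J,a_J)$ by $t_J$ applications of

$$(\theta,a)\longmapsto\big(\theta+K\Pi_JS(\theta),\ \ a+K\Pi_J\{e-H(\theta)a\}\big), \tag{3}$$

starting from $(\theta^0,Ke)$. These pairs depend on the unknown distribution and are never computed in full. For $J=J_0$, carry out (3) with expectations replaced by averages over $n_0$ new groups at each iteration, and store the result $(\theta_{J_0},a_{J_0})$.

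**Step 2: Local Subsampling and Bias Correction.** A *probe* for a function $h$ is a randomized routine that takes $w\in\mathcal W$ and returns an unbiased estimate of $h(w)$. It obtains records through *requests*. At level $J$, each request consumes the next *window* of $k_J$ records.

- An *ordinary request* returns the record at a uniformly random position in the window.
- A *local request* at $(j,z)$ returns the number $N$ of records whose covariate $Z_j$ lies in the cube containing $z$. It also returns one of these records, chosen uniformly by reservoir sampling.

Stored functions are evaluated exactly. Other probes are built by the following rules, and every call uses new windows and new random numbers.

**(P1) Linear operations.** Linear combinations are probed term by term. The integrals in $Gh$ and $Kh$ are estimated by probing $h$ at one uniformly random point.

**(P2) Expectations.** If $w\in\{1,\ldots,p\}$, obtain a group by ordinary requests and let $\omega$ be coordinate $w$ of $X_1$. If $w=(j,z)$, obtain $O_1$ by a local request and the rest of the group by ordinary requests. In that case let $\omega=N\,\Pi_J(z,Z_{1j})/k_J$, where $\Pi_J(\cdot,\cdot)$ is the projection kernel; terms containing $\omega$ are zero if $N=0$. Then

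$$\begin{aligned}\Pi_JS(\theta)(w)&=E\{\omega r_1(\theta)\}-G\theta(w),\\ \Pi_JH(\theta)a(w)&=-E\Big\{\omega\sum_lr_{1l}(\theta)a[V_l]\Big\}+Ga(w).\end{aligned}$$

Each expectation is estimated from one such group. A value $h[V_l]$ is estimated by $p+q$ probes of $h$.

**(P3) Nonlinear functions.** Let $\varphi$ be $r_1$ or $r_{1l}$. Draw a degree $\gamma$ with $P(\gamma=i)=2^{-i-1}$, $i\ge0$, and independent uniform indices $i_1,\ldots,i_\gamma$ in $\{1,\ldots,\ell\}$. Estimate $\varphi(\theta)$ by

$$\frac{2^{\gamma+1}\ell^\gamma}{\gamma!}\,\partial_{i_1}\cdots\partial_{i_\gamma}\varphi(\theta^0)\prod_{b=1}^{\gamma}(\hat\theta-\theta^0)[V_{i_b}], \tag{4}$$

where each factor uses its own probes $\hat\theta$ of $\theta$.

**(P4) Iterates.** Rules (P1)–(P3) turn probes for one iterate of (3) into unbiased draws for the next. The probe for the next iterate averages $\ell^{C_0}$ such draws.

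These rules give probes for the four factors in (2). The integral defining $\bar H_J$ is handled by drawing $u$ uniformly. Iterates of level $J-1$ use the cubes and kernel of that level, with windows of length $k_J$.

A probe for one factor is allotted a *segment* of $\tau_J=\ell^{C_1(t_J+1)}$ windows. Put

$$N_J=\Big\lfloor\frac{n}{8\tau_Jk_J}\Big\rfloor,\qquad M_J=\min\{\lceil\varepsilon_J^{-2}\rceil,N_J\}.$$

In one *cycle* we draw $w$ uniformly from $\mathcal W$ and average $M_J$ probes of each factor at $w$. We then form the two products in (2), add them, and multiply by $p+q$. A *sampler* performs $\lfloor N_J/M_J\rfloor$ consecutive cycles, which consume at most $n/2$ records.

> **Algorithm 1: Multilevel Decorrelated Score Estimation**
>
> 1. From the first records, compute and store $\theta^0$, $K$, $\theta_{J_0}$ and $a_{J_0}$.
> 2. Divide the remaining records into groups. Let $\hat F$ be the average over groups of
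> $$\langle e,\theta_{J_0}\rangle+\ell^{-1}\sum_ia_{J_0}[V_i]\,r_i(\theta_{J_0})-\langle a_{J_0},G\theta_{J_0}\rangle .$$
> 3. For each $J_0<J\le J_*$, run $m$ samplers on those same records, with independent random numbers. Let $\hat D_J$ be the average of all their cycle outputs.
> 4. Return $\hat F+\sum_J\hat D_J$. Estimate $\mathcal I^{-1}$ by the $p\times p$ block of $K$.

Items 2 and 3 run concurrently. The samplers do not interact, so $R$ passes can each carry $\lceil m/R\rceil$ of them per level. The algorithm stops and returns zero if a degree exceeds $20\ell$ or a probe exceeds $n$ in absolute value.

## 4 Concluding Remarks

Under (C1)–(C4), limited storage need not cost statistical efficiency in the PLA-Cox model. A coarse pilot fit suffices when $s>d/2$, provided that the bias of its decorrelated score is estimated from local subsamples. For $d/4<s<d/2$, the attainable exponent is determined by the product of passes and bits.

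Three limitations remain. First, the power of $\log n$ in our construction is large. The results describe what is attainable in principle, and we make no claim about performance at moderate sample sizes. Second, the tuning uses the constants defining $\mathcal P$, and the bounds match in the exponent only. Efficiency at the boundary $\kappa=1/2$ is not settled. Third, the records must arrive in their sampling order or in random order. Sorted files and dependent records require a separate analysis.

## Supplementary Material

Throughout, $C$ and $c$ are positive constants and $n$ is large. We write $x\lesssim y$ if $x\le\ell^Cy$, where $C$ depends only on $p,q,d,s,L$. **In particular, this exponent does not depend on $A$ or $J$.** Put $\rho=2^{-J_0s'/2}$. Since $\rho^2\le\ell^{-As'/d}$, we may choose $A$ so that $\rho$ is smaller than any required fixed power of $1/\ell$.

We use the following standard facts about piecewise polynomials. The kernel $\Pi_J(z,z')$ is bounded by $Ck_J$ and vanishes unless $z,z'$ share a cube. Also $\|\Pi_J\|\le C$ and $\|\Pi_Jh-h\|\le C\varepsilon_J\|h\|_{(s)}$.

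### S.1 The group partial likelihood

**Lemma 1.**

*(a) $S(\theta_*)=0$. The operator $H(\theta)$ is the sum of multiplication by a function $D_\theta$ and an integral operator with kernel $\Gamma_\theta$. Their supremum norms, and their Lipschitz constants in $\theta$ for these norms, are $\lesssim1$.*

*(b) At $\theta_*$, the functions $D$, $1/D$ and $\Gamma$ have Hölder norms $\lesssim1$. Moreover, $\|H_*^{-1}\|\lesssim1$ and $\|a_*\|_{(s)}\lesssim1$.*

*(c) Let $\psi_e$ be the coordinate of $\psi$ selected by $e$. Then*

$$E\Big[\sum_{i=1}^\ell\big\{a_*[V_i]r_i(\theta_*)-\psi_e(O_i)\big\}\Big]^2\le C,$$

*and the $p\times p$ block of $H_*^{-1}$ equals $\mathcal I^{-1}+O(1/\ell)$.*

*Proof.* If $|\mathrm{Im}\,\eta_l|\le1/2$ for all $l$, each risk-set weight $e^{\eta_i}/\sum_le^{\eta_l}$ has modulus at most $1/\cos(1/2)\le2$. On this strip the derivatives of $\mathrm{pl}$ are therefore holomorphic, and

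$$|r_i|\le6\ell,\qquad |r_{il}|\le6\ell. \tag{5}$$

By Cauchy's estimates, their derivatives of each fixed order are $\lesssim1$ at real points.

Let $D_\theta(j,z)$ be $E\{-r_{11}(\theta)\mid Z_{1j}=z\}$ times the density of $Z_{1j}$, and let $D_\theta=1$ on $\{1,\ldots,p\}$. Every other term of $H(\theta)$ that pairs two function components either comes from $G$ or involves two distinct covariates, which have a bounded joint density. The terms involving $X$ also have bounded kernels. This proves the assertions about $H$ in (a).

Write $\eta=\theta_*[V]$. Given $(Z,X,U)$, the pair $(Y,\Delta)$ has density $\exp\{\Delta\eta-\Lambda_0(Y)(e^\eta-1)\}$ relative to its law under $\eta=0$. That law does not depend on $Z$. By (C3) and (5), $D$ and $\Gamma$ are thus integrals of functions with Hölder norms $\lesssim1$. Also, $-r_{11}(\theta_*)\ge c\ell^{-2}\Delta_1I(Y_2=1)$. Condition (C1) gives $1/D\lesssim1$, and hence $\|1/D\|_{(s)}\lesssim1$.

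Put $W_i(t)=I(Y_i\ge t)e^{\eta_i}$, and define

$$\bar h(t)=\frac{E\{W(t)h[V]\}}{EW(t)},\qquad \bar h_\ell(t)=\frac{\sum_iW_i(t)h[V_i]}{\sum_iW_i(t)},$$

with $0/0=0$. Then $\sum_ih[V_i]r_i(\theta_*)=\sum_i\int(h[V_i]-\bar h_\ell)\,dM_i$, so $S(\theta_*)=0$. Define a symmetric operator $H_\infty$ by

$$\langle h,H_\infty h\rangle=E\int_0^1W(h[V]-\bar h)^2\,d\Lambda_0+\langle h,Gh\rangle .$$

By (C1), the first term is at least $c\,\mathrm{Var}(h[V])$. By (C2), this variance controls $|b|^2$, hence $\mathrm{Var}\{\sum_jh_j(Z_j)\}$, and hence $\sum_j\int(h_j-\int h_j)^2$. Therefore $c\|h\|_2^2\le\langle h,H_\infty h\rangle\le C\|h\|_2^2$.

The decomposition of a weighted sum of squares gives

$$\ell\,\langle h,(H_\infty-H_*)h\rangle=E\int_0^1(\bar h_\ell-\bar h)^2\sum_iW_i\,d\Lambda_0\le C\|h\|_2^2 . \tag{6}$$

To see the inequality, write the integrand as $\{\sum_iW_i(h[V_i]-\bar h)\}^2/\sum_iW_i$ and condition on the risk set. Its members contribute independent centered terms with variance at most $C\|h\|_2^2$. The denominator is at least $c$ times their number.

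Thus $H_*$ has a bounded inverse on $L_2$, which differs from $H_\infty^{-1}$ by $O(1/\ell)$. The identity $h=(H_*h-\Gamma h)/D$ and the bound $\|\Gamma h\|\lesssim\|h\|_2$ give $\|H_*^{-1}\|\lesssim1$. Taking $h=a_*$ in the same identity completes (b).

Let $a_\infty=H_\infty^{-1}e$. Testing against constant components shows that $Ga_\infty=0$. Both $\psi_e$ and $\int(a_\infty[V]-\bar a_\infty)\,dM$ lie in the closed span of the scores $\int\{h[V]+\zeta(t)\}\,dM$. Both have covariance $\langle e,h\rangle$ with each such score, so they coincide. The middle expression in (6) is the variance of $\sum_i\int(\bar h_\ell-\bar h)\,dM_i$. Apply this with $h=a_*$ and use $\|a_*-a_\infty\|_2\le C/\ell$ to obtain (c). ∎

### S.2 The pilot and the iterates

**Lemma 2.** *For large $A$, the following hold with probability tending to one, uniformly over $\mathcal P$.*

*(a) $\|\theta^0-\theta_*\|+\|\mathrm{Id}-KH_*\|\lesssim\rho^2$. The operator $K$ is multiplication by a step function plus an integral operator with a step kernel. Both have supremum norm $\lesssim1$.*

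*(b) Every iterate of (3) satisfies $\|\theta-\theta_*\|\lesssim\rho^2$ and $\|a\|\lesssim1$. For all $J\ge J_0$,*

$$\|\theta_J-\theta_*\|+\|a_J-a_*\|\lesssim\varepsilon_J .$$

*Proof.* Write $k=k_{J_0}$. Consider the empirical gradient $\hat S(\theta)$ and the multiplier and kernel of $\hat H(\theta)$. Their expectations are the cube averages of $S(\theta)$, $D_\theta$ and $\Gamma_\theta$. For step functions with $\|\theta-\theta_*\|\le1$, the summands and their Lipschitz constants are $\lesssim k^2$. This set has dimension $O(k)$, and $n_0\ge k^{10}$. Hoeffding's inequality on a net shows that all deviations are at most $1/k\le\rho^2$, with probability tending to one. By Lemma 1, on this event,

$$\|\hat H(\theta)-H_*\|+\|\hat S(\theta)\|\lesssim\rho^2+\|\theta-\theta_*\|.$$

Let $\bar\theta$ be the cube average of $\theta_*$, so that $\|\bar\theta-\theta_*\|\le C\rho^2$. A Neumann series gives $\|\hat H(\bar\theta)^{-1}\|\lesssim1$. The map $\theta\mapsto\theta+\hat H(\bar\theta)^{-1}\hat S(\theta)$ is then a contraction of a ball of step functions about $\bar\theta$ with radius $\lesssim\rho^2$. Its fixed point is the unique maximizer $\theta^0$, because the criterion is concave with a nonsingular Hessian there.

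Writing $\hat H(\theta^0)=\hat D+\hat\Gamma$, we have $K=\hat D^{-1}-K\hat\Gamma\hat D^{-1}$. This proves (a). It also shows that $K$ commutes with $\Pi_J$ for $J\ge J_0$.

Let $(\theta^+,a^+)$ be the image of $(\theta,a)\in\Theta_J^2$ under (3), and let $\bar H$ be the average of $H$ between $\theta_*$ and $\theta$. Then

$$\begin{aligned}\theta^+-\Pi_J\theta_*&=\Pi_J(\mathrm{Id}-K\bar H)(\theta-\theta_*),\\ a^+-\Pi_Ja_*&=\Pi_J\big[\{\mathrm{Id}-KH(\theta)\}(a-a_*)+K\{H_*-H(\theta)\}a_*\big].\end{aligned}$$

The errors $x_t=\|\theta-\theta_*\|$ and $y_t=\|a-a_*\|$ after $t$ iterations therefore satisfy

$$x_{t+1}\le\ell^C\{(\rho^2+x_t)x_t+\varepsilon_J\},\qquad y_{t+1}\le\ell^C\{(\rho^2+x_t)y_t+x_t+\varepsilon_J\},$$

with $x_0,y_0\le\ell^C\rho^2$. Choose $A$ so that $8\ell^{2C}\rho\le1$. Since $\varepsilon_J\le\rho^2$, induction gives

$$x_t\le\ell^C(\rho^{t+2}+2\varepsilon_J),\qquad y_t\le\rho^t+6\ell^{2C}\varepsilon_J .$$

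As $\rho^{t_J}\le\varepsilon_J$, this proves (b) for $J>J_0$. At level $J_0$, each of the boundedly many iterations estimates $O(k)$ coefficients by averages of $n_0$ terms of size $\lesssim k$. By Hoeffding's inequality, the added error is $\lesssim\varepsilon_{J_0}$ with probability tending to one. The same induction applies. ∎

From now on we condition on a pilot satisfying Lemma 2. By Lemma 1, the four factors in (2) have supremum norm $\lesssim\varepsilon_J$. With $\bar H$ the average of $H$ between $\theta_*$ and $\theta_J$, we also have

$$|F(\theta_J,a_J)-\langle e,\theta_*\rangle|=|\langle e-\bar Ha_J,\theta_J-\theta_*\rangle|\lesssim\varepsilon_J^2 . \tag{7}$$

### S.3 The probes

We first analyze an ideal algorithm that uses exact arithmetic and never stops early. If a probe of a factor draws a degree above $20\ell$, it finishes on a private, independent supply of records. Write $|\xi|_\ell=(E|\xi|^\ell)^{1/\ell}$.

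**Lemma 3.** *There are integers $C_0,C_1$, independent of $A$, for which the following hold when $A$ is large. The probes of the four factors in (2) are unbiased and have $|\cdot|_\ell\lesssim1$, uniformly in $w$. Until a degree exceeds $20\ell$, each makes at most $\tau_J$ requests and draws at most $\tau_J$ points of $\mathcal W$, counting the covariates of returned records. Finally, $\tau_J\le k_J^{C/A}$.*

*Proof.* We show by induction that every probe of an iterate is unbiased, with error at most $\ell^{-2}$ in $|\cdot|_\ell$. This holds for stored functions.

Suppose it holds for $(\theta,a)$. By Lemma 2, $\|\theta-\theta^0\|\le\ell^{-2}$. Given the group, the degree and the indices, the factors in (4) are independent. Each has norm at most $C\ell^{-2}\le1/(4\ell)$. By (5) and Cauchy's estimates,

$$|\partial_{i_1}\cdots\partial_{i_\gamma}\varphi|/\gamma!\le6\ell\,2^\gamma .$$

Hence (4) has conditional norm at most $12\ell$. Its mean given the group is the absolutely convergent Taylor series of $\varphi(\theta)$.

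In (P2), $N$ is binomial with bounded mean, so $|\omega|_\ell\le C\ell$. Given $N\ge1$, the returned record has the law of $O$ conditioned on the requested cube, which verifies the formulas in (P2). With Lemma 2(a), it follows that one draw for the next iterate is unbiased and has norm $\lesssim1$. The exponent in this bound is the same at every iteration.

By the Marcinkiewicz–Zygmund inequality, the average of $\ell^{C_0}$ draws has error $\lesssim\ell^{-C_0/2}$. This is at most $\ell^{-2}$ for a suitable $C_0$, which closes the induction. One more application of (P1)–(P3) gives the assertion about the four factors.

While degrees are at most $20\ell$, each call makes $\lesssim1$ requests and further calls, and draws $\lesssim1$ points. The depth is $O(t_J+1)$, which determines $C_1$. The last bound follows from $t_J+1\le CJ/J_0$ and $\ell\le k_{J_0}^{1/A}$. ∎

The samplers read the same records. The next lemma shows that they are nevertheless almost uncorrelated.

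**Lemma 4.** *If $N_J\ge1$, then $\hat D_J$ is unbiased for (2), and*

$$\mathrm{Var}(\hat D_J)\lesssim\tau_J^4\Big(\frac1m+\frac1{k_J}\Big)\Big(\frac{\varepsilon_J^2k_J}{n}+\frac{k_J^2}{n^2}\Big).$$

*Proof.* Unbiasedness follows from Lemma 3, because different probes of one sampler use disjoint segments. We drop the subscript $J$.

*One window.* Say that two requests *collide* if both are local, concern the same component, and lie in the same cube of level $J-1$. Consider two requests to the same window that do not collide. We claim that the joint law of their answers is within $C/k$, in total variation, of the product of its marginals.

If one request is ordinary, replace the record it selects by an independent copy before answering the other. This makes the answers independent and changes the second with probability at most $C/k$.

If both are local, they concern sets $Q,Q'$ of records with probabilities at most $C/k$, and $P(Q\cap Q')\le C/k^2$. By the Poisson approximation to the binomial, the point process of records in $Q\cup Q'$ is within $C/k$ of a Poisson process with intensity $kP$. That process is independent on disjoint sets and has no point in $Q\cap Q'$ with probability at least $1-C/k$. The claim follows.

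*One segment.* First consider two probes run on independent data, from independent uniform starting points. Each newly drawn point either stays in the component and level-$(J-1)$ cube of its parent call, or has density at most $C$ given the past. Here we use that the density of $Z$ lies between $1/L$ and $L$. A probe therefore requests a given cube within its segment with probability at most $C\tau/k$. The two probes collide with probability at most $C\tau^2/k$.

Now let two samplers run probes $\hat h,\hat h'$ on the same segment, from points $w,w'$. Let $\pi(w,w')$ be the total variation distance between their joint law and the product law. Couple them window by window with an independent pair. The claim above gives $E\pi\le C\tau^2/k$. By Hölder's inequality and Lemma 3,

$$|\mathrm{Cov}(\hat h,\hat h'\mid w,w')|\lesssim\pi(w,w')^{1-2/\ell}.$$

Since $k\le n$, the factor $k^{2/\ell}$ is bounded. Jensen's inequality then yields

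$$E|\mathrm{Cov}(\hat h,\hat h'\mid w,w')|\lesssim\tau^2/k. \tag{8}$$

*One cycle.* Let $u,v$ be the factors of one product in (2), and let $\bar u,\bar v$ be their averages of $M$ probes. These are independent given $w$, so

$$E(\bar u\bar v)^2\lesssim(\varepsilon^2+1/M)^2\lesssim M^{-2}.$$

For two samplers, let $c_u,c_v$ be the conditional covariances in (8). Given $w,w'$, their products have covariance

$$\{u(w)u(w')+c_u/M\}\{v(w)v(w')+c_v/M\}-u(w)u(w')v(w)v(w').$$

Its absolute value is $\lesssim M^{-2}(|c_u|+|c_v|)$. The conditional means $u(w)v(w)$ and $u(w')v(w')$ are independent. The average over $m$ samplers thus has variance $\lesssim M^{-2}(1/m+\tau^2/k)$.

Different cycles are independent, and there are at least $N_J/(2M)$ of them. Finally, $1/M\le\varepsilon^2+1/N_J$ and $1/N_J\le16\tau k/n$. These bounds give the result. ∎

### S.4 Proof of Theorem 1

*Choice of levels.* Put $\sigma=s/d>1/4$. If $\kappa\le1/2$, let $\kappa'=\kappa$. Otherwise choose $1/2<\kappa'<\min(\kappa,2\sigma)$. Let $J_*$ be the least level with $\varepsilon_{J_*}^2\le n^{-\kappa'}$, and write $k_*=k_{J_*}$. Then

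$$k_*\le n^{1-c},\qquad k_*^{1+2\sigma}\le Cn\sqrt m,\qquad k_*^{-4\sigma}\le n^{-2\kappa'}. \tag{9}$$

Fix a small $\delta>0$, and choose $A$ so large that $\tau_J^4\le k_J^\delta$. Then $N_J\ge1$ for all $J\le J_*$.

*The corrections.* Let $k=k_J\le k_*$. By (9), $k^2/(mn^2)\le Cn^{-2\kappa'}$. If $\sigma\le1/2$, then also $k^{1-2\sigma}/(mn)\le Cn^{-2\kappa'}$. If $\sigma>1/2$, this term is at most $k^{1-2\sigma}/n$. The terms of Lemma 4 containing $1/k$ contribute $\lesssim k^\delta(k^{-2\sigma}+k/n)/n$. For small $\delta$ we conclude that

$$\mathrm{Var}(\hat D_J)\lesssim k_J^{-c}/n+n^{\delta-2\kappa'},$$

where $c>0$ does not depend on $A$. There are $O(\ell)$ levels, and $k_J\ge\ell^A$. Increasing $A$ and using Minkowski's inequality, (2) and (7), we obtain

$$F(\theta_{J_0},a_{J_0})+\sum_J\hat D_J-\langle e,\theta_*\rangle=o_P(n^{-1/2})+O_P(n^{\delta-\kappa'}). \tag{10}$$

*The leading term.* The average $\hat F$ is unbiased for $F(\theta_{J_0},a_{J_0})$. Each centered summand differs from $\ell^{-1}\sum_ia_*[V_i]r_i(\theta_*)$ by a centered variable of size $\lesssim\varepsilon_{J_0}$. For large $A$, the average of these differences is $o_P(n^{-1/2})$. By Lemma 1(c), replacing the latter summand by $\ell^{-1}\sum_i\psi_e(O_i)$ changes the average by a centered variable with variance $O\{1/(n\ell)\}$. The pilot uses $o(n)$ records, so

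$$\hat F-F(\theta_{J_0},a_{J_0})=\frac1n\sum_{i=1}^n\psi_e(O_i)+o_P(n^{-1/2}).$$

Adding (10) gives the rate in (b). It gives the expansion in (a) when $\delta<\kappa'-1/2$. Lemmas 1(c) and 2(a) show that the covariance estimator is consistent. All bounds are uniform over $\mathcal P$.

*Storage.* Before stopping, the algorithm generates at most $n^3$ degrees and probe values. A degree exceeds $20\ell$ with probability at most $n^{-13}$. A probe exceeds $n$ in absolute value with probability at most $(\ell^C/n)^\ell$. Early stopping therefore has vanishing probability.

The pilot stores a polylogarithmic number of values. A sampler evaluates its probes depth first, to depth $O(\ell)$. At each depth it keeps one group and $\lesssim1$ counters, indices and partial results.

Keep $O(\ell^3)$ binary digits of every stored number. Truncating covariates preserves their dyadic cubes. Since $\lambda_0$ is bounded, with probability tending to one no observed failure time is within $n^{-5}$ of another record's follow-up time. Truncation then preserves all risk sets.

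Rounding in the pilot is absorbed by the bounds of Lemma 2. Each call in a probe applies a map with Lipschitz constant $n^{O(\ell)}$ on the relevant range. Over depth $O(\ell)$, rounding errors grow by at most $n^{O(\ell^2)}$. With a large enough constant in the precision, the final error is at most $1/n$. A pass carrying $\lceil m/R\rceil$ samplers per level thus uses at most $\lceil n^\mu/R\rceil(\log n)^C$ bits. ∎

### S.5 Proof of Theorem 2

We use the following result of Hadar et al. (2019, inequality (10) of the arXiv version). Suppose two parties hold the two coordinates of independent pairs of uniform signs, each pair having correlation $\varrho$. For any interactive randomized protocol exchanging $b$ bits, the Kullback–Leibler divergence of the transcript law from its law at correlation zero is at most $\varrho^2b$ bits. By Pinsker's inequality,

$$\text{the total variation distance between these laws is at most }|\varrho|\sqrt b. \tag{11}$$

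*The hypotheses.* Let $N$ be the least integer with $N^{d+2s}\ge n\sqrt{RB}\,\ell^2$. Put $k=N^d$ and $\varepsilon=N^{-s}$. The assumptions on $s$ and $RB$ give

$$\frac{n\varepsilon^2\sqrt{RB}}{k}\le\ell^{-2},\qquad k\le n,\qquad n\varepsilon^6\to0,\qquad \varepsilon^2\sqrt k\le n^{-c}. \tag{12}$$

Take a smooth $\phi$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\phi(u-i)^2=1$. For signs $v_i$ indexed by $i\in\{0,\ldots,N\}^d$, let

$$h_v(z)=\sum_iv_i\prod_{l=1}^d\phi(Nz_l-i_l).$$

Then $\|\varepsilon h_v\|_{(s)}\le C$. For independent uniform signs, $E_vh_v(z)=0$ and $E_vh_v(z)^2=1$. The indices fall into $2^d$ parity classes, and the bumps in one class have disjoint supports.

Under $P_0$, let $Z$ be uniform, let $X$ consist of independent uniform signs independent of $Z$, let $U=1$, and let the hazard equal one. Write $X^{(1)}$ for the first coordinate of $X$ and $h=h_v(Z_1)$. Under $P_v$, make two changes:

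$$P_v(X^{(1)}=x\mid Z)=\frac{1+\varepsilon xh}{2},\qquad \log\lambda(t\mid V)=\varepsilon^2(t-\tfrac12)-\varepsilon^2X^{(1)}+\varepsilon h .$$

After $\varepsilon\int h_v$ is absorbed in the baseline, these distributions belong to $\mathcal P$. The first regression coefficient is $0$ under $P_0$ and $-\varepsilon^2$ under every $P_v$.

Put $M=\Delta-Y$. For the martingale under $P_0$, direct calculation gives $\int(t-\tfrac12)\,dM(t)=-(M^2-Y)/2$. Expanding $L_v=dP_v/dP_0$ therefore yields, uniformly,

$$L_v=1+\varepsilon h(X^{(1)}+M)+\varepsilon^2(h^2-1)\Big\{X^{(1)}M+\frac{M^2-Y}{2}\Big\}+O(\varepsilon^3).$$

In particular, $E_vL_v=1+O(\varepsilon^3)$.

Cut the stream into $2^J$ consecutive blocks by repeated halving. Each has at most $n_J=\lceil n/2^J\rceil$ records. Let $\mathbb M_J$ be the law under which each block is drawn from $P_v$ with its own independent uniform $v$. Thus $\mathbb M_0=E_vP_v^n$. Let $J_1$ be the least $J$ with $n_J\le k/(n\varepsilon^4\ell)$; it exists by (12). We compare $\mathbb M_{J_1}$ with $P_0^n$, and then $\mathbb M_J$ with $\mathbb M_{J+1}$.

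*Short blocks.* Let $\Upsilon(v,v')=E_0(L_v-1)(L_{v'}-1)$. For independent uniform $v,v'$, its mean is $O(\varepsilon^6)$. Changing one of the $O(k)$ signs changes it by at most $C\varepsilon^2/k$. For a block of $b$ records, the bounded differences inequality gives

$$1+\chi^2(E_vP_v^b,P_0^b)=E(1+\Upsilon)^b\le\exp(Cb\varepsilon^6+Cb^2\varepsilon^4/k).$$

Multiplying over blocks,

$$\log\{1+\chi^2(\mathbb M_{J_1},P_0^n)\}\le C(n\varepsilon^6+1/\ell)\to0. \tag{13}$$

*Splitting the blocks.* Pass from $\mathbb M_J$ to $\mathbb M_{J+1}$ in $2^d$ moves. Each move replaces the signs of one parity class, in the second half of every block, by independent copies. Fix a move, and condition on all covariates $Z$ and all signs outside that class. Except with probability $n^{-10}$, each half-block has at most $b_J=C(n_J/k+\ell)$ records in the support of any bump.

Give the first halves of the blocks to one party and the second halves to the other. For a block and a bump of the class, consider the two parties' records in its support. These pairs of collections are independent across blocks and bumps. The remaining records have known independent laws.

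Let $f_\pm$ be the densities of the first collection given the sign, and put $\xi=(f_+-f_-)/(f_++f_-)$. Define $\xi'$ in the same way for the second collection. Both have mean zero. Relative to the product of its marginals, the pair has density $1+\xi\xi'$ before the move and density $1$ after it.

We have $|\xi|\le|\log(f_+/f_-)|/2$. Given the sign, this logarithm is a sum of at most $b_J$ independent terms, each of size $O(\varepsilon)$ and with mean $O(\varepsilon^2)$. Put $\alpha^2=C\varepsilon^2\ell b_J$, which tends to zero by (12). For large $C$, Hoeffding's inequality gives $P(|\xi|>\alpha/2)\le n^{-10}$, and likewise for $\xi'$.

Truncate $\xi,\xi'$ at $\alpha/2$ and recenter them, obtaining $\tilde\xi,\tilde\xi'$ bounded by $\alpha$. There are $O(n^2)$ pairs. Replacing every density $1+\xi\xi'$ by $1+\tilde\xi\tilde\xi'$ therefore changes the joint law by $O(n^{-8})$ in total variation.

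Now suppose that, for each pair, the parties hold signs $\varsigma,\varsigma'$. They generate their collections with densities $1+\varsigma\tilde\xi/\alpha$ and $1+\varsigma'\tilde\xi'/\alpha$ relative to the marginals. Correlation $\alpha^2$ between the signs produces the joint density $1+\tilde\xi\tilde\xi'$. Correlation zero produces density $1$.

The parties can run the streaming procedure by handing over its state at the end of each half-block. This takes $2^{J+1}RB$ bits. By (11), the move changes the law of the output by at most $\alpha^2(2^{J+1}RB)^{1/2}+O(n^{-8})$.

*Conclusion.* If $J_1>0$, its definition gives $2^{J_1}\le Cn^2\varepsilon^4\ell/k$. Summing over all moves and using (12), the total change is at most

$$C\varepsilon^2\ell\sqrt{RB}\sum_{J<J_1}2^{J/2}\Big(\frac{n}{2^Jk}+\ell\Big)+o(1)\le C\,\frac{n\varepsilon^2\sqrt{RB}}{k}\big(\ell+\ell^{5/2}\varepsilon^2\sqrt k\big)+o(1)\to0 .$$

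With (13), the laws of the output under $P_0^n$ and $E_vP_v^n$ have vanishing total variation distance. The first coefficient differs by $\varepsilon^2$ between the two hypotheses. Hence, under $P_0$ or some $P_v$, the error is at least $\varepsilon^2/2$ with probability at least $1/2-o(1)$. Since $\varepsilon^2$ has order $(n\sqrt{RB}\log^2n)^{-2s/(d+2s)}$, the theorem follows. ∎
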